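# Averaged Deviations of Empirical Processes for Interacting Particle Filters

Claude

*Autonomous unpublished manuscript*

We determine the tails of the error of the genetic type particle filter when probability is taken over the observations as well as over the particles. We prove a Fuk–Nagaev type inequality for the particle empirical process of a general hidden Markov model. For linear Gaussian models its exponents are exact. The error has two power law regimes, governed by the largest canonical correlation $\rho$ between the state and the later observations. The Monte Carlo rate in $L_q$ breaks down at $q=2/\rho$, and the largest normalized error up to time $n$ grows like a power of $n$. For smooth bounded sensors of a mixing signal in dimension $d$, the optimal tail is $\exp(-c\delta^{8/(d+4)})$, uniformly in time.

KEY WORDS: Empirical processes; Interacting particle systems; Nonlinear filtering; Fuk–Nagaev inequality; Canonical correlations.

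## 1. INTRODUCTION

### 1.1. Background and Motivations

Let $\pi_n$ be the conditional law of a Markov signal $X_n$ given observations $Y_1,\dots,Y_n$. Let $\pi_n^N$ be its approximation by $N$ interacting particles, and put
$$W_n^N=\sqrt N(\pi_n^N-\pi_n).$$
For a fixed observation record, Del Moral and Ledoux [9] showed that the supremum of $W_n^N$ over a Vapnik–Červonenkis class has a Gaussian tail, on a scale that depends on the record. In Section 4.1 of [9] they note that this bound is hard to average over the observations, and that it survives averaging for a bounded sensor with bilateral exponential noise. For a bounded sensor with Gaussian noise, integrating their bound gives only $\exp(-c_n(\log\delta)^2)$. For a linear sensor it gives nothing.

We ask what the averaged tail actually is, and which feature of the model determines it. This tail measures how often a filter run on data from its own model makes a large error.

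Later concentration estimates also treat the record as fixed; see Del Moral and Rio [10]. On noncompact spaces, Gerber [13] and Del Moral and Gerber [6, Thm. 7.3] bound the largest error up to time $n$ by $\sqrt{(\log n)/N}$, up to a logarithmic factor. The first of these papers takes all observations equal to zero. The second imposes a compatibility condition on the record, and points out that data generated by the model satisfy it only over finite horizons. Del Moral, Gerber and Jasra [7] obtain the rate $N^{-1/2}$ in every $L_q$, uniformly in time, for time homogeneous potentials. For random observations, Douc, Moulines and Olsson [11] prove tightness of the asymptotic variances, and van Handel [18] proves consistency of time averages. We know of no earlier determination of the averaged tails.

We shall see that neither the rate $N^{-1/2}$ in every $L_q$ nor the logarithmic dependence on the horizon survives averaging, even for a random walk observed in white noise.

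### 1.2. Description of the Model

The signal is a Markov chain on a Polish space $E$, with initial law $\pi_0$ and transitions $K_n$. Given the signal, the observations are independent, and $Y_n$ has a density $g_n(X_{n-1},\cdot)$ with respect to a $\sigma$-finite measure. We assume that $g_n(x,y)$ is measurable, positive, and bounded in $x$ for each $y$. Writing $g_n=g_n(\cdot,Y_n)$, we have
$$\pi_n=\phi_n(\pi_{n-1}),\qquad \phi_n(\mu)(f)=\frac{\mu(g_nK_nf)}{\mu(g_n)}.$$
The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\pi_0$. At time $n$, each particle independently selects a parent $\xi_{n-1}^j$ with probability proportional to $g_n(\xi_{n-1}^j)$, and then moves according to $K_n$. Their empirical measure is $\pi_n^N$. **Throughout, $\mathbb P$ and $\mathbb E$ refer to the joint law of the signal, the observations and the particles.**

Put $\bar g_n=g_n/\pi_{n-1}(g_n)$ and $Q_n(x,dz)=\bar g_n(x)K_n(x,dz)$. For $p\le n$ let
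$$Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad G_{p,n}=Q_{p,n}1,\qquad K_{p,n}f=\frac{Q_{p,n}f}{G_{p,n}},$$
with $Q_{n,n}=Id$. By Bayes' formula, $\pi_p(dx)Q_{p,n}(x,dz)$ is the law of $(X_p,X_n)$ given $Y_1,\dots,Y_n$. In particular $\pi_pQ_{p,n}=\pi_n$, and $G_{p,n}$ is the density of the smoothing law of $X_p$ with respect to $\pi_p$.

Classes $\mathscr F$ are countable and consist of measurable functions bounded by $1$. As in [9], we write $\|\mu\|_{\mathscr F}=\sup_{f\in\mathscr F}|\mu(f)|$. We denote by $\mathcal N(\varepsilon,\mathscr F)$ the supremum of the $L_2(\mu)$ covering numbers over all probability measures $\mu$, and set
$$I(\mathscr F)=\int_0^1\sqrt{\log\mathcal N(\varepsilon,\mathscr F)}\,d\varepsilon .$$
The norm $\|\cdot\|_{TV}$ is the total mass of the variation. Positive constants $c,C$ may change from line to line.

### 1.3. Statement of the Main Results

For $r>1$ and $a\ge1$, set
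$$\mathcal M_n(r,a)=\max_{p\le n}\Big\{\mathbb E\,\pi_p(G_{p,n}^r)+\mathbb E\big[\pi_p(G_{p,n}^2)^a\big]\Big\},$$
$$\beta(T)=\sup_{p\ge0}\mathbb E\,\|K_{p,p+T}(X_p,\cdot)-\pi_{p+T}\|_{TV}.$$
The first quantity measures how much later observations reveal about the state. The second measures forgetting, on average only.

**Theorem 1.** *Assume that $I(\mathscr F)<\infty$, and put*
$$\Psi_N(\delta)=\delta^{-2a}+N(\delta\sqrt N)^{-r}.$$

*(i) If $\mathcal M_n(r,a)<\infty$, there is a constant $C$ such that, for all $N\ge1$ and $\delta\ge2$,*
$$\mathbb P(\|W_n^N\|_{\mathscr F}>\delta)\le C(\log\delta)^{r\vee a}\,\Psi_N(\delta).$$

*(ii) If $\sup_n\mathcal M_n(r,a)<\infty$ and $\beta(T)$ decays exponentially, there is a constant $C$ such that, for all $n\ge0$, $N\ge3$ and $\delta\ge2$,*
$$\mathbb P\Big(\max_{p\le n}\|W_p^N\|_{\mathscr F}>\delta\Big)\le C(n+1)(\log N)^C\,\Psi_N(\delta).$$

The two terms are analogous to those in the inequality of Fuk and Nagaev [12]. Both terms, and the factor $n+1$, are needed for the linear model
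$$X_n=AX_{n-1}+U_n,\qquad Y_n=HX_{n-1}+V_n$$
on $\mathbb R^d$. Here the noises are independent centered Gaussian vectors, with covariances $\Sigma$ and $R$. A prime denotes transposition. We assume the following.

**(L)** The matrices $\Sigma$ and $R$ are positive definite, $A$ is invertible, and $(A,H)$ is observable. The initial law is $N(0,\Pi)$, where $\Pi$ is the positive definite solution of
$$\Pi=A(\Pi^{-1}+H'R^{-1}H)^{-1}A'+\Sigma .$$

The matrix $A$ need not be stable. Let $\rho_n$ be the largest canonical correlation between $X_0$ and $(Y_1,\dots,Y_n)$, with $\rho_0=0$. It is computed in (3.1). It is positive for $n\ge1$ and increases to a limit $\rho<1$. Define
$$\theta(\varrho,\sigma)=\min\Big\{(1+\varrho^{-2})\sigma,\ (1+\varrho^{-1})\big(\sigma+\tfrac12\big)-1\Big\}.$$
The first expression is the minimum when $\sigma\le\varrho/2$, and the second when $\sigma\ge\varrho/2$.

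Let $\mathscr R$ be the class of indicators of closed boxes with rational vertices. The supremum over $\mathscr R$ equals the supremum over all closed boxes, and $\|\cdot\|_{\mathscr R}$ is equivalent to the Kolmogorov norm.

**Theorem 2.** *Assume (L) and fix $n\ge1$. For $0<\sigma<1/2$, as $N\to\infty$,*
$$\mathbb P(\|W_n^N\|_{\mathscr R}>N^\sigma)=N^{-\theta(\rho_n,\sigma)+o(1)}.$$
*Moreover, $\mathbb E\|W_n^N\|_{\mathscr R}^q$ stays bounded if $0<q<2/\rho_n$, and tends to infinity if $q>2/\rho_n$.*

The lower bounds come from two different events. Below the level $N^{\rho_n/2}$, unusual observations inflate the variance. Above it, a single outlying particle is followed by unusual observations that favor it.

**Theorem 3.** *Assume (L) and let $0<t<1/\rho$. Then, in probability as $N\to\infty$,*
$$\frac{1}{\log N}\log\max_{n\le N^t}\|W_n^N\|_{\mathscr R}\longrightarrow\max\Big\{\frac{\rho^2t}{1+\rho^2},\ \frac{\rho(1+t)}{1+\rho}-\frac12\Big\}.$$

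Our last result concerns bounded sensors with Gaussian noise, which is the first example in [9].

**(B)** The space $E$ is the $d$-dimensional torus, with uniform probability $\lambda$. The kernels $K_n$ are Feller. For some $0<\eta<1$, the measure $\pi_0$ and all the measures $K_n(x,\cdot)$ lie between $\eta\lambda$ and $\eta^{-1}\lambda$. Finally $Y_n=h(X_{n-1})+V_n$, where $h$ is of class $C^2$ and $V_n$ is a standard Gaussian vector.

**Theorem 4.** *Assume (B), and suppose that $\mathcal N(\varepsilon,\mathscr F)$ grows at most polynomially in $1/\varepsilon$. Then*
$$\sup_{n,N}\mathbb P(\|W_n^N\|_{\mathscr F}>\delta)\le C\exp\big(-c\,\delta^{8/(d+4)}\big).$$
*The exponent cannot be improved. Suppose that $h$ is real and attains its maximum at finitely many points, all nondegenerate. Let $n\ge1$, and let $f$ be a continuous function such that $K_nf$ is not constant on these points. Then, for all large $\delta$,*
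$$\lim_{N\to\infty}\mathbb P(|W_n^N(f)|>\delta)\ge\exp\big(-C\delta^{8/(d+4)}\big).$$

Theorem 1 is proved in Section 2, from an inequality that requires no moment or mixing hypothesis. Theorems 2 and 3 are proved in Section 3. Section 4 contains the proof of Theorem 4 and some examples. We do not identify the factors $N^{o(1)}$, and we leave the case $q=2/\rho_n$ open.

## 2. AN AVERAGED DEVIATION INEQUALITY

We begin with two identities and two lemmas. Let $\mathcal T_p$ be the $\sigma$-field generated by *all* the observations and by the particles and their genealogy up to time $p$. Thus $\mathcal T_{-1}=\sigma(Y)$. Set $\nu_0=\pi_0$ and
$$\nu_p=\phi_p(\pi_{p-1}^N),\qquad D_p=\pi_p^N-\nu_p,\qquad Z_{l,p}=\prod_{j=l}^{p-1}\pi_j^N(\bar g_{j+1}).$$
Given $\mathcal T_{p-1}$, the particles at time $p$ are independent with law $\nu_p$. Since $Z_{l,j}\nu_j=Z_{l,j-1}\pi_{j-1}^NQ_j$, we have the usual martingale decomposition [5]
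$$Z_{l,p}\pi_p^N=\pi_l^NQ_{l,p}+\sum_{j=l+1}^pZ_{l,j}D_jQ_{j,p}.\tag{2.1}$$
Let $\xi_{l,p}^i$ be the ancestor of $\xi_p^i$ at time $l$. The same computation, applied to particles that remember this ancestor, gives for $\Phi\ge0$
$$\mathbb E\Big[\frac{Z_{l,p}}N\sum_i\Phi(\xi_{l,p}^i,\xi_p^i)\,\Big|\,\mathcal T_l\Big]=\int\pi_l^N(dx)Q_{l,p}(x,dz)\Phi(x,z).\tag{2.2}$$

**Lemma 1.** *Let $m^N$ be the empirical measure of $N$ independent variables with law $\nu$, and let $0\le F\le b$. For every class $\mathscr F$ and every $s\ge1$, with probability at least $1-e^{-s}$,*
$$\|m^N-\nu\|_{F\cdot\mathscr F}\le C(1+I(\mathscr F))\Big(\sqrt{\frac{s\,\nu(F^2)}N}+\frac{sb}N\Big),$$
*where $C$ is universal. The same bound holds for $F\cdot K\mathscr F$, for any Markov kernel $K$.*

*Proof.* Covering $\mathscr F$ in $L_2(F^2\mu/\mu(F^2))$ shows that $F\cdot\mathscr F$ is covered by $\mathcal N(\varepsilon,\mathscr F)$ balls of radius $\varepsilon\mu(F^2)^{1/2}$ in $L_2(\mu)$. By the maximal inequality [17, Thm. 2.14.1], the mean of the supremum is therefore at most $C(1+I(\mathscr F))\sqrt{\nu(F^2)/N}$.

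By Talagrand's inequality in the form of [3], with probability at least $1-e^{-s}$ the supremum is at most twice its mean plus $C(\sqrt{s\nu(F^2)/N}+sb/N)$. The last assertion follows from $I(K\mathscr F)\le I(\mathscr F)$, which is [9, Lem. 3]. □

**Lemma 2.** *For fixed $p$ and $x$, the sequence $(G_{p,m}(x))_{m\ge p}$ is a martingale in the filtration of the observations, starting from $1$.*

*Proof.* Given $Y_1,\dots,Y_m$, the variable $Y_{m+1}$ has density $y\mapsto\pi_m(g_{m+1}(\cdot,y))$. Hence $\bar g_{m+1}(z)$ has conditional mean $1$ for every $z$. Now use $G_{p,m+1}=Q_{p,m}\bar g_{m+1}$. □

### 2.1. The General Inequality

Fix a horizon $n$, and put $G_p^*=\max_{p\le m\le n}G_{p,m}$. Define
$$\Lambda(b)=\max_{p\le n}\mathbb E\,\pi_p\big(G_p^*1_{\{G_p^*>b\}}\big),\qquad \Gamma(v)=\max_{p\le n}\mathbb P\Big(\max_{p\le m\le n}\pi_p(G_{p,m}^2)>v\Big).$$

**Theorem 5.** *Assume that $I(\mathscr F)<\infty$. There is a constant $C_1$, depending only on $I(\mathscr F)$, with the following property. Let $T\ge2$ be an integer, let $s\ge1$ and $0<\varepsilon\le1/T$, and put $b=N\varepsilon/(C_1T^2s)$. Then*
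$$\begin{aligned}\mathbb P\Big(\max_{p\le n}\|\pi_p^N-\pi_p\|_{\mathscr F}>\varepsilon\Big)\le C_1(n+1)\Big[&\Gamma(\varepsilon b)+\frac Nb\Lambda(b)+(n+1)^2e^{-s}\\&+\Big(N+\frac{nT}\varepsilon\Big)\beta(T)1_{\{T\le n\}}\Big].\end{aligned}$$

For one importance sampling step, the roles of the second moment and of the tail of the weights are known from Agapiou *et al.* [1] and from Chatterjee and Diaconis [4]. The use of windows of length $T$ comes from [8, 9]. Dominating the law of a particle by the target on a good event is an idea used by Marion, Mathews and Schmidler [14], for bounded weights and rapidly mixing moves. Here we must maintain this domination when the weights are controlled only in mean and forgetting holds only on average.

*Proof.* Put $\Delta=\varepsilon/(32T)$, and set
$$\chi_p=1_{\{G_p^*\le b\}},\qquad \Theta_{p,m}=b^{-1}\chi_pG_{p,m}^2\le G_{p,m}.$$
For $p\le m\le n$, let
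$$\mathscr H_{p,m}=\{Q_{p,m}f:\ f\in\mathscr F\cup\{1\}\}\cup\{Q_{p,j}\Theta_{j,m}:\ p\le j\le m\},$$
and let $\mathscr H_p=\bigcup_m\mathscr H_{p,m}$. Every $\varphi\in\mathscr H_{p,m}$ satisfies $|\varphi|\le G_{p,m}$, so $|\pi_p(\varphi)|\le1$. The class $\mathscr H_p$ contains $\mathscr F$, the constant $1$ and the functions $G_{p,m}$. Also $Q_{j,p}\mathscr H_p\subset\mathscr H_j$ for $j\le p$.

For $p+T\le n$, define
$$\mathcal E_p(x)=G_{p,p+T}(x)\sum_{m=p+T}^n\big|K_{p,p+T}(x,\cdot)-\pi_{p+T}\big|(G_{p+T,m}).$$
Conditioning on $Y_1,\dots,Y_{p+T}$ and using Lemma 2, we get $\mathbb E\,\pi_p(\mathcal E_p)\le n\beta(T)$.

For $p\ge T$, let $\mathcal S_p(x)$ be the positive set in a Hahn decomposition of $K_{p-T,p}(x,\cdot)-2\pi_p$. Since $E$ is Polish, it can be defined through a jointly measurable density. Then
$$K_{p-T,p}(x,\cdot)\le2\pi_p\ \text{ off }\mathcal S_p(x),\qquad K_{p-T,p}(x,\mathcal S_p(x))\le\|K_{p-T,p}(x,\cdot)-\pi_p\|_{TV}.\tag{2.3}$$

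Let $C_0=C(1+I(\mathscr F))$ be the constant in Lemma 1. Consider the following conditions at time $p$.

(a) $\pi_p(G_{p,m}^2)\le\varepsilon b$ for $p\le m\le n$.

(b) $(\pi_p^N+\nu_p)\big((1-\chi_p)G_p^*\big)\le b/N$.

(c) $\|D_p\|_{\chi_p\cdot\mathscr H_{p,m}}\le C_0\big(\sqrt{sb\,\nu_p(\Theta_{p,m})/N}+sb/N\big)$ for $p\le m\le n$.

(d) If $p+T\le n$, then $\pi_p^N(\mathcal E_p)\le\Delta$.

(e) If $p\ge T$, then $\xi_p^i\notin\mathcal S_p(\xi_{p-T,p}^i)$ for every $i$.

Let $\Omega_p\in\mathcal T_p$ be the event that these conditions hold at all times $0,\dots,p$. Let $\Omega_{-1}$ be the whole space.

*Step 1. On $\Omega_p$,*
$$\|D_p\|_{\mathscr H_p}\le\Delta,\qquad\|\pi_p^N-\pi_p\|_{\mathscr H_p}\le\varepsilon.\tag{2.4}$$

We argue by induction. Put $l=(p-T)\vee0$. On $\Omega_{p-1}$, each factor $\pi_j^N(\bar g_{j+1})$ with $j<p$ is within $1/T$ of $1$. Hence
$$1/4\le Z_{l,j}\le3,\qquad l\le j\le p.\tag{2.5}$$
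For $p\ge1$ we have $\nu_p(\varphi)=\pi_{p-1}^N(Q_p\varphi)/\pi_{p-1}^N(Q_p1)$. The induction hypothesis thus gives $\|\nu_p-\pi_p\|_{\mathscr H_p}\le4\varepsilon$, which also holds for $p=0$. Since $\Theta_{p,m}\in\mathscr H_p$, condition (a) yields $\nu_p(\Theta_{p,m})\le5\varepsilon$. By (b) and (c),
$$\|D_p\|_{\mathscr H_p}\le C_0\sqrt{5sb\varepsilon/N}+(C_0+1)sb/N\le\Delta,$$
provided $C_1$ is large enough.

Now apply (2.1). If $p\ge T$, use (d) at time $l$ and put $z=\pi_l^N(G_{l,p})$. If $p<T$, write $\pi_0^N=\pi_0+D_0$ and put $z=1$. In both cases
$$|Z_{l,p}\pi_p^N(\varphi)-z\,\pi_p(\varphi)|\le\Delta+3T\Delta\le4T\Delta,\qquad\varphi\in\mathscr H_p.$$
Taking $\varphi=1$ gives $|Z_{l,p}-z|\le4T\Delta$. Therefore
$$\|\pi_p^N-\pi_p\|_{\mathscr H_p}\le8T\Delta/Z_{l,p}\le\varepsilon.$$

*Step 2. For every $\varphi\ge0$, possibly depending on the observations,*
$$\mathbb E[1_{\Omega_p}\pi_p^N(\varphi)\mid Y]\le16\pi_p(\varphi),\qquad\mathbb E[1_{\Omega_{p-1}}\nu_p(\varphi)\mid Y]\le32\pi_p(\varphi).\tag{2.6}$$

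If $p<T$, then $\pi_p^N\le4Z_{0,p}\pi_p^N$ on $\Omega_p$, and the right-hand side has conditional mean $4\pi_p$. If $p\ge T$, then (e) and (2.5) give
$$1_{\Omega_p}\pi_p^N(\varphi)\le1_{\Omega_l}\frac{4Z_{l,p}}N\sum_i\varphi(\xi_p^i)1_{\{\xi_p^i\notin\mathcal S_p(\xi_{l,p}^i)\}}.$$
By (2.2) and (2.3), the mean of the right-hand side given $\mathcal T_l$ is at most $8\cdot1_{\Omega_l}\pi_l^N(G_{l,p})\pi_p(\varphi)$. By (2.4), $\pi_l^N(G_{l,p})\le2$ on $\Omega_l$. This proves the first inequality. The second follows because $\nu_0=\pi_0$, and $\nu_p\le2\pi_{p-1}^NQ_p$ on $\Omega_{p-1}$ for $p\ge1$.

*Step 3. We bound the probability that $\Omega_{p-1}$ holds and a given condition fails at time $p$.*

For (a) it is at most $\Gamma(\varepsilon b)$. For (b) and (d), use $\mathbb E[\pi_p^N\mid\mathcal T_{p-1}]=\nu_p$, Markov's inequality and (2.6). The resulting bounds are $64N\Lambda(b)/b$ and $32n\beta(T)/\Delta$.

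For (c), apply Lemma 1 given $\mathcal T_{p-1}$, with $F=\chi_pG_{p,m}$, so that $F^2=b\,\Theta_{p,m}$. For each $m$ it is applied to $F\cdot K_{p,m}\mathscr F$ and to at most $n+2$ single functions dominated by $F$. The resulting bound is $3(n+1)^2e^{-s}$.

For (e), we use (2.5), (2.2), (2.6) and (2.3), in that order. They give the bound
$$4N\,\mathbb E\Big[1_{\Omega_l}\int\pi_l^N(dx)Q_{l,p}(x,\mathcal S_p(x))\Big]\le64N\beta(T).$$
Conditions (d) and (e) are void when $T>n$. Summing over $p$ bounds $\mathbb P(\Omega_n^c)$, and Step 1 completes the proof. □

### 2.2. Proof of Theorem 1

By Lemma 2, the sequence $m\mapsto\pi_p(G_{p,m}^2)$ is a submartingale. Doob's inequalities give
$$\Lambda(b)\le C_r\mathcal M_n(r,a)\,b^{1-r},\qquad\Gamma(v)\le\mathcal M_n(r,a)\,v^{-a}.$$
We may assume that $\delta\le2\sqrt N$, since otherwise the probabilities vanish. We apply Theorem 5 with $\varepsilon=\delta/(2T\sqrt N)$.

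For (i), take $T=n+2$ and $s=1+2a\log\delta$. The term containing $\beta$ vanishes, and
$$b\ge c\,\delta\sqrt N/\log\delta,\qquad\varepsilon b\ge c\,\delta^2/\log\delta.$$
This gives the stated bound.

For (ii), note that $\Psi_N(\delta)\ge2^{-r}N^{1-r}$, so we may assume that $n+1\le N^r$. Take $T=s=\lceil C_2\log N\rceil$. If $C_2$ is large, the last two terms in the bracket of Theorem 5 are $O(N^{1-r})$. The first two are at most $C(\log N)^C\Psi_N(\delta)$. □

**Remark 1.** For $r\ge2$, Jensen's inequality gives $\pi_p(G_{p,n}^2)^{r-1}\le\pi_p(G_{p,n}^r)$. We may thus take $a=r-1$, and then $\Psi_N(\delta)\le C\delta^{-2(r-1)}$ for $\delta\le2\sqrt N$. In any model, therefore, $\max_{p\le n}\mathbb E\,\pi_p(G_{p,n}^r)<\infty$ implies that
$$\sup_N\mathbb E\|W_n^N\|_{\mathscr F}^q<\infty\qquad\text{for }0<q<2(r-1).$$

## 3. EXACT EXPONENTS FOR LINEAR SENSORS

### 3.1. Canonical Coordinates and Upper Bounds

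Assume (L), and put
$$S=H\Pi H'+R,\qquad L=A\Pi H'S^{-1},\qquad B=A-LH=A(Id+\Pi H'R^{-1}H)^{-1}.$$
The matrix $B$ is invertible, and $(B,H)$ is observable. We use the following standard facts about the Kalman filter [2].

The spectral radius of $B$ is less than $1$. The filter is $\pi_n=N(m_n,\Pi)$, where $m_n=Am_{n-1}+LJ_n$. The innovations $J_n=Y_n-Hm_{n-1}$ are independent with law $N(0,S)$. The error $e_n=X_n-m_n$ is independent of $J_1,\dots,J_n$, and satisfies $e_n=Be_{n-1}+U_n-LV_n$.

It follows that $\operatorname{Cov}(J_j,e_0)=HB^{j-1}\Pi$, and hence
$$\rho_n^2=\lambda_{\max}\Big(\Pi\sum_{j=0}^{n-1}(B')^jH'S^{-1}HB^j\Big).\tag{3.1}$$
We also have, for $n\ge1$,
$$c\,\Pi\le\operatorname{Cov}(e_0\mid e_n,J_1,\dots,J_n)\le\operatorname{Cov}(e_0\mid J_1,\dots,J_n),\tag{3.2}$$
because the Markov property bounds the middle term below by $\operatorname{Cov}(X_0\mid X_1,Y_1)>0$. In particular $\rho<1$. For $n\ge d$, observability makes the sum in (3.1) positive definite, so the last term in (3.2) is at most $(1-c)\Pi$.

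From now on we translate the state space at time $n$ by $-m_n$. This preserves $\|\cdot\|_{\mathscr R}$. The filter becomes the fixed measure $\pi=N(0,\Pi)$. The mutation becomes $x\mapsto N(Ax-LJ_n,\Sigma)$, and $\bar g_n(x)$ becomes the $N(Hx,R)$ density at $J_n$ divided by the $N(0,S)$ density at $J_n$. Under $\mathbb P$, the translated particle system is a homogeneous Markov chain.

Fix $k\ge1$, and let $\rho_k=\varrho_1\ge\varrho_2\ge\cdots$ be the nonzero canonical correlations between $e_0$ and $(J_1,\dots,J_k)$. There are at most $d$ of them. Let $u_i=u_i(x)$ be standardized canonical coordinates on $\mathbb R^d$, and let $w_i$ be the corresponding standardized linear forms in the innovations. Then $G_{0,k}$ is a product of Mehler kernels:
$$G_{0,k}=\prod_iM_{\varrho_i}(u_i,w_i),\qquad M_\varrho(u,w)=\frac1{\sqrt{1-\varrho^2}}\exp\Big(\frac{u^2}2-\frac{(u-\varrho w)^2}{2(1-\varrho^2)}\Big).\tag{3.3}$$

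**Lemma 3.** *Let $0<\varrho<1$, $r<1+\varrho^{-1}$ and $a<(1+\varrho^{-2})/2$. Then $\mathbb E\,\pi(G_{p,p+k}^r)$ and $\mathbb E[\pi(G_{p,p+k}^2)^a]$ are bounded uniformly over all $p$ and all $k$ with $\rho_k\le\varrho$. Moreover, $\beta(T)$ decays exponentially.*

*Proof.* We may take $p=0$. Under $\pi\otimes\mathbb P$, the $u_i$ and $w_i$ are independent standard Gaussian variables. Direct computation gives
$$M_\varrho(u,w)\le\frac{1}{\sqrt{1-\varrho^2}}\exp\Big(\frac\varrho{1+\varrho}\cdot\frac{u^2+w^2}2\Big),$$
$$\int M_\varrho(u,w)^2\,N(0,1)(du)=\frac1{\sqrt{1-\varrho^4}}\exp\Big(\frac{\varrho^2w^2}{1+\varrho^2}\Big).$$
Both right-hand sides increase with $\varrho$, and the moment bounds follow.

Given $J_1,\dots,J_T$, the pair $(e_0,e_T)$ is Gaussian. Its marginal covariances are at least $c\Pi$, and its cross covariance is $\operatorname{Cov}(e_T,e_0)=B^T\Pi$. Its mutual information is therefore $O(\|B^T\|^2)$ as $T\to\infty$. Pinsker's inequality gives $\beta(T)=O(\|B^T\|)$. □

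The class $\mathscr R$ is a Vapnik–Červonenkis class, so $I(\mathscr R)<\infty$. Lemma 3 and Theorem 1 give, for $0<\sigma<1/2$,
$$\begin{aligned}\mathbb P(\|W_n^N\|_{\mathscr R}>N^\sigma)&\le N^{-\theta(\rho_n,\sigma)+o(1)},\\ \mathbb P\Big(\max_{n\le N^t}\|W_n^N\|_{\mathscr R}>N^\sigma\Big)&\le N^{t-\theta(\rho,\sigma)+o(1)}.\end{aligned}\tag{3.4}$$

### 3.2. Lower Bounds

Fix a closed cube $\mathcal C$ with $\pi(\mathcal C)\ge3/4$. We start the translated particle system at a time $-\tau$, in one of two ways.

**(I)** The integer $\tau\ge0$ is fixed, and the particles are independent with law $\pi$.

**(II)** We have $\tau=\lfloor(\log N)^{1/3}\rfloor$, and the configuration is any deterministic one with at least $N/2$ particles in $\mathcal C$.

Write $\theta_k(\sigma)=\theta(\rho_k,\sigma)$, with $\theta_0=+\infty$.

**Lemma 4.** *Let $\rho_{k-1}<\rho_k$ and $0<\sigma<1/2$. In both cases, and uniformly over the configurations in case (II),*
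$$\mathbb P\big(|W_k^N(1_{\mathcal C})|>N^\sigma\big)\ge N^{-\theta_k(\sigma)-o(1)}.$$

We first deduce the two theorems from this lemma.

*Proof of Theorem 2.* Let $k$ be the least index with $\rho_k=\rho_n$. Lemma 4 in case (I), with $\tau=n-k$, matches the first bound in (3.4).

The moments of order $q<2/\rho_n$ are bounded by Lemma 3 and Remark 1. For any $q$, the tail estimate gives
$$\mathbb E\|W_n^N\|_{\mathscr R}^q\ge N^{q\sigma-\theta_n(\sigma)-o(1)}.$$
As $\sigma\uparrow1/2$, the exponent tends to $q/2-1/\rho_n$, which is positive when $q>2/\rho_n$. □

*Proof of Theorem 3.* The proposed limit is the solution $\sigma_t\in(0,1/2)$ of $\theta(\rho,\sigma_t)=t$. The upper bound follows from (3.4).

Let $0<\sigma<\sigma_t$, and let $k$ be the least index with $\theta_k(\sigma)<t$. Then $\rho_{k-1}<\rho_k$. Divide time into blocks of length $\tau+k$, with $\tau$ as in (II). If $|W^N(1_{\mathcal C})|\le N^\sigma$ at the start of a block and $N$ is large, then at least half of the particles are in $\mathcal C$. By Lemma 4 and the Markov property,
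$$\mathbb P\Big(\max_{n\le N^t}\|W_n^N\|_{\mathscr R}\le N^\sigma\Big)\le\big(1-N^{-\theta_k(\sigma)-o(1)}\big)^{\lfloor N^t/(\tau+k)\rfloor}\longrightarrow0.\qquad\square$$

We turn to the proof of Lemma 4. The event that $|J_j|\le1$ for $-\tau<j\le0$ has probability at least $c^\tau=N^{-o(1)}$. It therefore suffices to fix such values of these innovations and to obtain estimates uniform in them. We do so for the rest of this section.

We say that an event is *overwhelming* if its complement has probability $O(N^{-\alpha})$ for every $\alpha$. This bound is required to be uniform in the fixed innovations, the initial configuration and the test function involved. Let $\mathcal B=\{z:|z|\le\log N\}$. The next lemma compares the population at time $0$ with an independent sample, far into the tails of $\pi$.

**Lemma 5.** *There are a deterministic $\omega=N^{o(1)}$ and an overwhelming event $\Omega$, determined by the particles up to time $0$, with the following properties.*

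*(i) For every $f\ge0$, $\ \mathbb E[1_\Omega\pi_0^N(f)]\le\omega\,\pi(f)$.*

*(ii) For every bounded $f\ge0$, the event $\{\pi_0^N(f)\le\omega(\pi(f)+\|f\|_\infty/N)\}$ is overwhelming.*

*(iii) For every Borel set $O\subset\mathcal B$,*
$$\mathbb P\big(N\pi_0^N(O)\ge1\vee\omega^{-1}N\pi(O)\big)\ge\omega^{-1}\big(1\wedge N\pi(O)\big).$$

*Proof.* Put $\gamma_j=Z_{-\tau,j}\pi_j^N$ and $\mu=\mathbb E\gamma_0$. We first show that, for large $N$,
$$e^{-C\tau}\le\frac{d\mu}{d\pi}\le e^{C\tau}\ \text{ on }\mathcal B,\qquad\mu(\mathcal B^c)\le e^{-c(\log N)^2}.\tag{3.5}$$
In case (I), $\mu=\pi$. In case (II), $\mu=\pi_{-\tau}^NQ_{-\tau,0}$, and Bayes' formula gives
$$Q_{-\tau,0}(x,dz)=\frac{\mathsf p(x\mid z)}{\mathsf p(x)}\,\pi(dz).$$
Here $\mathsf p(\cdot)$ is the density of $\pi$, and $\mathsf p(\cdot\mid z)$ is the Gaussian density of $e_{-\tau}$ given $e_0=z$ and the fixed innovations. By (3.2) and the sentences following it, the covariance of $\mathsf p(\cdot\mid z)$ lies between $c\Pi$ and $(1-c)\Pi$.

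Since $e_0$ is independent of these innovations, and regression is a contraction in standardized coordinates, the mean of $\mathsf p(\cdot\mid z)$ is
$$\hat x(z)=\Pi(B')^\tau\Pi^{-1}z+O(\sqrt\tau).$$
Completing the square shows that $\mathsf p(x\mid z)/\mathsf p(x)$ is at most $Ce^{C|\hat x(z)|^2}$ for all $x$. It is at least $ce^{-C|\hat x(z)|^2}$ for $x\in\mathcal C$. Since $\|B^\tau\|\log N\to0$, we obtain (3.5).

For $-\tau<j\le0$, we have $\bar g_j\le C$ everywhere and $\bar g_j\ge c$ on $\mathcal C$. In particular,
$$Z_{-\tau,j}\|Q_{j,0}1\|_\infty\le C^\tau.\tag{3.6}$$
A mutation from $\mathcal C$ lands in $\mathcal C$ with probability at least $c$. Thus $\nu_j(\mathcal C)\ge2c_1\pi_{j-1}^N(\mathcal C)$ for some $c_1\in(0,1)$. By successive binomial Chernoff bounds, the event
$$\pi_j^N(\mathcal C)\ge\tfrac12c_1^{\tau+j}\qquad\text{for all }-\tau\le j\le0$$
is overwhelming. On it, $Z_{-\tau,0}\ge e^{-C\tau^2}=N^{-o(1)}$.

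Let $\Omega$ be the part of this event on which all particles at time $0$ lie in $\mathcal B$. The part removed has probability at most $Ne^{C\tau^2}\mu(\mathcal B^c)$. Hence $\Omega$ is overwhelming, and (i) follows from (3.5).

For (ii), we may replace $f$ by $f1_{\mathcal B}$. Bernstein's inequality and (3.6) show that, on an overwhelming event,
$$\gamma_j(Q_{j,0}f)\le2\gamma_{j-1}(Q_{j-1,0}f)+C^\tau(\log N)^2\|f\|_\infty/N$$
for all $-\tau<j\le0$. In case (I) the same holds at $j=-\tau$, with first term $2\pi(f)$. Iterating, dividing by $Z_{-\tau,0}$ and using (3.5), we obtain (ii).

For (iii), the orthogonality of the increments in (2.1), together with (3.6), gives
$$\operatorname{Var}\gamma_0(O)\le(\tau+1)C^\tau\mu(O)/N.$$
By the Paley–Zygmund inequality and (3.5), the event $\{\gamma_0(O)\ge\mu(O)/2\}$ has probability at least $N^{-o(1)}(1\wedge N\pi(O))$. If $\pi(O)>0$, then on this event the integer $N\pi_0^N(O)$ is positive and at least $C^{-\tau}N\mu(O)/2$. This proves (iii). □

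The innovations $J_1,\dots,J_k$ are independent of the particles up to time $0$. Lemma 5 may therefore be applied conditionally, to functions that depend on them.

*Proof of Lemma 4.* Put $\varphi=\pi(\mathcal C)-1_{\mathcal C}$, and consider the martingale
$$\mathsf M_j=Z_{0,j}\,\pi_j^N(Q_{j,k}\varphi),\qquad0\le j\le k.$$
We have $|W_k^N(1_{\mathcal C})|=\sqrt N|\mathsf M_k|/Z_{0,k}$. We shall make $\mathsf M_0$ large, and then use $\rho_{k-1}<\rho_k$ to show that the later increments are unlikely to cancel it.

Choose $\kappa\in(0,\sigma)$ such that
$$\sigma+\kappa<1/2,\qquad\theta_{k-1}(\sigma-\kappa)>\theta_k(\sigma+\kappa),$$
and let $0<\zeta<\kappa/4$.

*Step 1. We have*
$$\mathbb P\big(\sqrt N|\mathsf M_0|\ge N^{\sigma+3\zeta/4}\big)\ge N^{-\theta_k(\sigma+\zeta)-o(1)}.\tag{3.7}$$

Write $\varrho=\rho_k$ and $\bar\sigma=\sigma+\zeta$. Define $u,w>0$ by
$$w^2=(1+\varrho^{-2})\bar\sigma,\quad u=\frac{2\varrho w}{1+\varrho^2}\qquad\text{if }\bar\sigma\le\varrho/2,$$
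$$u^2=w^2=\frac{(1+\varrho)(1+2\bar\sigma)}{4\varrho}\qquad\text{if }\bar\sigma>\varrho/2.$$
Then $u<1$ in the first case and $u>1$ in the second. Put $\psi=u^2-(u-\varrho w)^2/(1-\varrho^2)$. In both cases, substitution gives
$$u\ne\varrho w,\qquad2\psi+(1-u^2)_+=1+2\bar\sigma,\qquad w^2+(u^2-1)_+=\theta_k(\bar\sigma).\tag{3.8}$$

Let $\ell=\sqrt{2\log N}$. In the coordinates of (3.3), let $O$ be the unit ball centered at $(u\ell,0,\dots,0)$. Let $\mathcal J$ be the event that $(w_i)$ is within distance $1$ of $(w\ell,0,\dots,0)$. For large $N$ we have $O\subset\mathcal B$, and
$$\pi(O)=N^{-u^2+o(1)},\qquad\mathbb P(\mathcal J)=N^{-w^2+o(1)}.$$
On $\mathcal J$, we have $G_{0,k}=N^{\psi+o(1)}$ uniformly on $O$.

The measure $K_{0,k}(x,\cdot)$ is Gaussian with a fixed covariance. Writing $J=(J_1,\dots,J_k)$, its mean is
$$B^k\Pi\operatorname{Cov}(e_0\mid J)^{-1}\big(x-\mathbb E[e_0\mid J]\big).$$
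The matrix here is invertible. On $\mathcal J$ and for $x\in O$, the first canonical coordinate of $x-\mathbb E[e_0\mid J]$ is $(u-\varrho w)\ell+O(1)$. Hence $K_{0,k}(x,\mathcal C)\to0$ uniformly, and $F=Q_{0,k}\varphi$ satisfies $F\ge G_{0,k}/2$ on $O$. Lemma 5(iii) and (3.8) now give
$$\mathbb P\Big(\sum_iF(\xi_0^i)^2\ge N^{1+2\bar\sigma-o(1)}\Big)\ge N^{-\theta_k(\bar\sigma)-o(1)}.\tag{3.9}$$

For independent identically distributed real variables $F_1,\dots,F_N$ and $y>0$, we claim that
$$\mathbb P\Big(\Big|\sum_iF_i\Big|>\frac y{50}\Big)\ge\frac1{32}\,\mathbb P\Big(\sum_iF_i^2\ge y^2\Big).\tag{3.10}$$
Indeed, let $\epsilon_i$ be independent random signs. By the Paley–Zygmund inequality,
$$\mathbb P\Big(\Big|\sum_i\epsilon_iF_i\Big|\ge\frac y2\Big)\ge\frac3{16}\,\mathbb P\Big(\sum_iF_i^2\ge y^2\Big).$$
Given the signs, the signed sum is a difference of two sums, each distributed as a partial sum of the $F_i$. Montgomery-Smith's inequality [15] states that
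$$\mathbb P\Big(\Big|\sum_{i\le j}F_i\Big|>z\Big)\le3\,\mathbb P\Big(\Big|\sum_{i\le N}F_i\Big|>\frac z{10}\Big),\qquad j\le N.$$
Taking $z=y/5$ proves (3.10). We apply (3.10) to $F_i=F(\xi_0^i)$ given $\mathcal T_{-1}$, and integrate. With (3.9), this proves (3.7).

*Step 2. A regular event.* Put
$$b=N^{1/2+\sigma-\kappa},\qquad\bar b=N^{1/2+\sigma+2\zeta}\le N.$$
Let $\mathcal A\in\mathcal T_0$ be the event that, for $1\le j\le k$,
$$\pi_0^N(G_{0,j})\le2\omega,\tag{3.11}$$
$$\pi_0^NQ_{0,j}\big(G_{j,k}1_{\{G_{j,k}>b\}}\big)\le b/N,\tag{3.12}$$
$$\pi_0^NQ_{0,j}\big(G_{j,k}^21_{\{G_{j,k}\le b\}}\big)\le2\omega b\bar b/N.\tag{3.13}$$
We claim that
$$\mathbb P(\mathcal A^c)\le N^{-\theta_k(\sigma+2\zeta)+o(1)}.\tag{3.14}$$

Let $\chi$ be the indicator of $\{\max_{j\le k}G_{0,j}\le\bar b\}$. By Lemmas 3 and 5(i), the probability that $\Omega$ holds and $\chi$ vanishes at some particle at time $0$ is at most $C\omega N\bar b^{-r}$, for any $r<1+1/\rho_k$. This is within the bound (3.14).

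Recall that $\pi Q_{0,j}=\pi$ and that $k-j\le k-1$. By the same lemmas, the probability that $\Omega$ holds and (3.12) fails is at most $C\omega Nb^{-r}$, for any $r<1+1/\rho_{k-1}$. Also,
$$\mathbb P\big(\pi(G_{j,k}^2)>N^{2(\sigma-\kappa)}\big)\le CN^{-2a(\sigma-\kappa)}\qquad\text{for }a<(1+\rho_{k-1}^{-2})/2.$$
These two probabilities are at most $N^{-\theta_{k-1}(\sigma-\kappa)+o(1)}$, which is again within (3.14). When $k=1$, both events are empty.

Outside these exceptional events, apply Lemma 5(ii) to the functions
$$\chi G_{0,j}\qquad\text{and}\qquad\chi Q_{0,j}\big(G_{j,k}^21_{\{G_{j,k}\le b\}}\big).$$
The first is bounded by $\bar b$ and has $\pi$-integral at most $1$. The second is bounded by $b\chi G_{0,k}\le b\bar b$, and has $\pi$-integral at most $N^{2(\sigma-\kappa)}\le b\bar b/N$. This gives (3.11) and (3.13), and proves (3.14).

*Step 3. The later increments.* We work on $\mathcal A$, conditionally on $\mathcal T_0$. By (3.11), each $Z_{0,j}$ has conditional mean at most $2\omega$. Hence $\max_jZ_{0,j}\le N^{\zeta/2}$ with conditional probability $1-o(1)$.

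We have $\mathsf M_j-\mathsf M_{j-1}=Z_{0,j}D_j(Q_{j,k}\varphi)$ and $|Q_{j,k}\varphi|\le G_{j,k}$. Split this function according to whether $G_{j,k}>b$ or $G_{j,k}\le b$. Bound the first part in $L_1$ and the second in $L_2$. Since $Z_{0,j}$ is $\mathcal T_{j-1}$-measurable and $\mathbb E[Z_{0,j}\nu_j\mid\mathcal T_0]=\pi_0^NQ_{0,j}$, (3.12) and (3.13) yield
$$\begin{aligned}\sqrt N\,\mathbb E\big[|\mathsf M_j-\mathsf M_{j-1}|1_{\{Z_{0,j}\le N^{\zeta/2}\}}\mid\mathcal T_0\big]&\le\frac{2b}{\sqrt N}+\Big(\frac{2\omega N^{\zeta/2}b\bar b}N\Big)^{1/2}\\&=2N^{\sigma-\kappa}+N^{\sigma-\kappa/2+5\zeta/4+o(1)}=o(N^\sigma).\end{aligned}$$
Suppose now that both $\mathcal A$ and the event in (3.7) hold. Then, with conditional probability $1-o(1)$,
$$|W_k^N(1_{\mathcal C})|\ge N^{-\zeta/2}\big(N^{\sigma+3\zeta/4}-N^\sigma\big)>N^\sigma.$$
Since $\theta_k$ is strictly increasing, (3.7) and (3.14) show that the two events hold together with probability at least $N^{-\theta_k(\sigma+\zeta)-o(1)}$. Letting $\zeta\downarrow0$ completes the proof. □

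## 4. APPLICATIONS

### 4.1. Bounded Sensors with Gaussian Noise

Under (B), the contraction of the filter is uniform in the observations. We can then combine Lemma 1 with the telescoping decomposition of [9], and no logarithm is lost.

*Proof of Theorem 4.* Write $\phi_{p,n}(\mu)=\mu Q_{p,n}/\mu(G_{p,n})$, so that
$$\pi_n^N-\pi_n=\sum_{p=0}^n\big[\phi_{p,n}(\pi_p^N)-\phi_{p,n}(\nu_p)\big].\tag{4.1}$$
Fix $p$, and put $k=n-p$ and $\vartheta=1-\eta^2$. The kernel $K_{p,n}$ is the product of the $k$ Markov kernels
$$\frac{K_j(x,dz)G_{j,n}(z)}{K_j(G_{j,n})(x)},\qquad p<j\le n.$$
Each of these dominates $\eta^2$ times a probability measure that does not depend on $x$. Hence the functions
$$\tilde f=\frac{K_{p,n}f-\phi_{p,n}(\nu_p)(f)}{2\vartheta^k},\qquad f\in\mathscr F,$$
are bounded by $1$. The numerator is a difference of two Markov kernels applied to $f$. Their class $\tilde{\mathscr F}$ therefore satisfies $\mathcal N(\varepsilon,\tilde{\mathscr F})\le\mathcal N(\vartheta^k\varepsilon,\mathscr F)$, and so $I(\tilde{\mathscr F})\le C(1+k)$.

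Put $F=G_{p,n}/\nu_p(G_{p,n})$. The $p$th term of (4.1), applied to $f$, equals
$$2\vartheta^k\,\frac{D_p(F\tilde f)}{\pi_p^N(F)},$$
and its absolute value is at most $2\vartheta^k$.

For $p<n$, we have $F\le\eta^{-3}g_{p+1}/\lambda(g_{p+1})$. Up to a factor bounded above and below, $g_{p+1}$ is proportional to $\exp\langle Y_{p+1},h\rangle$. The gradient of $\langle Y_{p+1},h\rangle$ vanishes at a maximum point. On a ball of radius $c(1+|Y_{p+1}|)^{-1/2}$ around that point, this function is thus within a constant of its maximum. It follows that
$$F\le b_p:=C(1+|Y_{p+1}|)^{d/2},\qquad\nu_p(F)=1,\qquad\nu_p(F^2)\le b_p.$$
For $p=n$ these bounds hold with $b_n=1$.

Apply Lemma 1, given $\mathcal T_{p-1}$, to $F\cdot\tilde{\mathscr F}$ and to the single function $F$. Suppose first that $sb_p/N$ is below a small constant. Then, with conditional probability at least $1-2e^{-s}$, we have $\pi_p^N(F)\ge1/2$, and the $p$th term has $\mathscr F$-norm at most
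$$C(1+k)\vartheta^k\sqrt{sb_p/N}.$$
For larger $sb_p/N$, the same estimate follows from the bound $2\vartheta^k$.

Since $h$ is bounded, $\|b_p^{1/2}\|_{L_q}\le Cq^{d/8}$ for $q\ge1$. Summing over $p$ gives
$$\big(\mathbb E\|W_n^N\|_{\mathscr F}^q\big)^{1/q}\le Cq^{1/2+d/8},$$
uniformly in $n$ and $N$. Markov's inequality, with $q$ a small multiple of $\delta^{8/(d+4)}$, gives the upper bound.

For the lower bound we use [9, Thm. 6]. Given the observations, $W_n^N(f)$ converges in law to a centered Gaussian variable with variance
$$\sum_{p=0}^n\pi_p\big(G_{p,n}^2(K_{p,n}f-\pi_n(f))^2\big)\ge\pi_{n-1}\big(\bar g_n^2(K_nf-\pi_n(f))^2\big).\tag{4.2}$$
Let $Y_n=y$ be large and positive. By nondegeneracy, $\lambda(e^{y(h-\max h)})\le Cy^{-d/2}$. Hence $\bar g_n\ge cy^{d/2}$ on the ball of radius $y^{-1/2}$ around each maximum point.

Whatever the value of $\pi_n(f)$, we have $|K_nf-\pi_n(f)|\ge c$ on at least one of these balls. Since $\pi_{n-1}\ge\eta\lambda$, the variance (4.2) is at least $cy^{d/2}$. Integrating over the event $\{Y_n\ge y\}$ gives, for all large $y$,
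$$\lim_{N\to\infty}\mathbb P(|W_n^N(f)|>\delta)\ge\exp\big(-C(y^2+\delta^2y^{-d/2})\big).$$
It remains to take $y=\delta^{4/(d+4)}$. □

### 4.2. Examples

**1. A random walk in white noise.** Take $d=1$ and $A=H=1$. Then $B=R/(\Pi+R)\in(0,1)$, and (3.1) gives
$$\rho_n^2=\frac{1-B^{2n}}{1+B},\qquad\rho^2=\frac1{1+B}>\frac12.$$
Thus $2/\rho<2\sqrt2$. Whatever the two noise variances, the averaged third moment of $\|W_n^N\|_{\mathscr R}$ tends to infinity with $N$, for every sufficiently large fixed $n$. When $\Sigma=R$, this happens already at $n=1$. By Theorem 3, the largest normalized error up to time $n=N^t$ is $n^{1/(2+B)+o(1)}$ in probability, for $0<t\le(\rho+\rho^{-1})/2$.

The loss of moments cannot be seen from the central limit theorem. Under (L), Lemma 3 shows that the asymptotic variance in (4.2), for $|f|\le1$, has a finite moment of order $q/2$ whenever $q<1+\rho_n^{-2}$. This threshold is strictly larger than $2/\rho_n$.

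**2. The fully adapted filter.** This algorithm of Pitt and Shephard [16] approximates the law of $X_{n-1}$ given $Y_1,\dots,Y_n$. It selects a particle $x$ according to the $N(HAx,\tilde R)$ density at $Y_n$, and moves it according to $N(\tilde Ax+\tilde LY_n,\tilde\Sigma)$. Here
$$\tilde R=H\Sigma H'+R,\quad\tilde L=\Sigma H'\tilde R^{-1},\quad\tilde A=(Id-\tilde LH)A,\quad\tilde\Sigma=(Id-\tilde LH)\Sigma.$$
The term $\tilde LY_n$ shifts the particles and the exact filter by the same amount. In steady state, the centered system is therefore that of Section 3 with parameters $(\tilde A,HA,\tilde\Sigma,\tilde R)$, and these again satisfy (L).

Theorems 2 and 3 apply, so full adaptation changes the exponents but leaves the tails polynomial. For the random walk, (3.1) gives the new limiting value $\tilde\rho^2=B/(1+B)=1-\rho^2$.

**3. Mixing signals with arbitrary sensors.** On a general state space, suppose that $\pi_0$ and all the measures $K_n(x,\cdot)$ lie between $\eta\lambda$ and $\eta^{-1}\lambda$, for some probability measure $\lambda$. Suppose also that $g_n(\cdot,y)=g_y$ does not depend on $n$. As in Section 4.1,
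$$\beta(T)\le2(1-\eta^2)^T,\qquad G_{p,n}\le\eta^{-3}\frac{g_{p+1}}{\lambda(g_{p+1})}\quad(p<n).$$
Both parts of Theorem 1 then hold as soon as the two one-step integrals
$$\int\lambda(g_y^r)\,\lambda(g_y)^{1-r}\,dy\qquad\text{and}\qquad\int\lambda(g_y^2)^a\,\lambda(g_y)^{1-2a}\,dy$$
are finite, where $dy$ is the reference measure of the observations.
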